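\documentclass[conference,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\expect}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\eop}{\hspace*{\fill}$\blacksquare$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{On the Limit Theorem for Selfish Transmitters at Fully-Mixed
Equilibrium: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the limit theorem of Inaltekin,
Chiang, Poor and Wicker for the number of packets that selfish
transmitters send over a collision channel. The assumptions are
theirs: each transmitter has a fixed cost of failure, and a
fully-mixed Nash equilibrium exists for every network size $n\geq2$.
The proof reduces the problem to the Poisson limit of the binomial
distribution. It also shows that, under these assumptions, their
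necessary and sufficient condition for convergence is always met. The
number of packets converges in variational distance to an explicit sum
of a Poisson variable and a convergent series of Bernoulli variables,
all independent.
\end{abstract}

\section{Introduction}
Consider $n$ transmitters that share a collision channel and decide
selfishly whether to use it. Inaltekin, Chiang, Poor and Wicker
\cite[Theorem~2]{ICPW} studied the number $S_n$ of packets sent at the
fully-mixed Nash equilibrium, assuming that this equilibrium exists
for all $n\geq2$. They proved that $S_n$ converges in distribution
exactly when its mean has a finite positive limit, and that for large
$n$ it can be approximated to any accuracy by a Poisson variable plus
finitely many Bernoulli variables.

We derive all of this from one observation. At equilibrium, each node
acts as if it tossed two independent coins and transmitted whenever at
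least one showed heads. The bias of the first coin does not depend on
$n$, and the bias of the second does not depend on the node. The first
coins give the Bernoulli part of the limit, and the second coins give
the Poisson part.

\subsection{Game Definition}
Fix a sequence of costs $\mathbf{c}=(c_1,c_2,\ldots)$ in $(0,\infty)$.
As in \cite{ICPW}, a node keeps its cost when the network grows.

\begin{definition}
In the one-shot random access game $G(n,\mathbf{c})$, each of the
nodes $1,\ldots,n$ either transmits or backs off. Node $i$ earns $0$
by backing off, $1$ by transmitting alone, and $-c_i$ by transmitting
together with at least one other node.
\end{definition}

\subsection{A Note on Notation}
The nodes randomize independently, and node $i$ transmits in
$G(n,\mathbf{c})$ with probability $p_{i,n}$. The number of
transmitting nodes is $S_n$, so $\expect[S_n]=\sum_{i=1}^n p_{i,n}$.
A Nash equilibrium with every $p_{i,n}\in(0,1)$ is \emph{fully mixed}
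(an FMNE). We put $a_i=c_i/(1+c_i)\in(0,1)$.

We write $Po(\lambda)$, $Bern(p)$ and $Bin(n,p)$ for Poisson,
Bernoulli and binomial variables, with $Po(0)=0$. Inside a sum, each
such symbol is independent of the other summands. The variational
distance between integer-valued random variables is
\[
d_V(X,Y)=\sum_{z\in\mathbb{Z}}\big|\prob\{X=z\}-\prob\{Y=z\}\big|.
\]
By the triangle inequality, adding the same independent variable to
both arguments does not increase $d_V$. If $X$ and $Y$ are defined on
one probability space, then
\begin{equation}\label{eq:coupling}
d_V(X,Y)\leq 2\,\prob\{X\neq Y\}\leq 2\,\expect|X-Y|.
\end{equation}

\subsection{Fully-Mixed Nash Equilibria of $G(n,\mathbf{c})$}
The form of the FMNE is known \cite{IW06,ICPW}, and we rederive it
here. Let $n\geq2$. If the other nodes are all silent with probability
$w$, then node $i$ expects $w-c_i(1-w)$ from transmitting. It is
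therefore indifferent between its two actions exactly when $w=a_i$.
So a profile in $(0,1)^n$ is an equilibrium if and only if
\begin{equation}\label{eq:indiff}
\prod_{j\leq n,\ j\neq i}(1-p_{j,n})=a_i\qquad(1\leq i\leq n).
\end{equation}
Let $\gamma_n=\prod_{j=1}^n(1-p_{j,n})=\prob\{S_n=0\}$ be the
probability that the channel is idle. Rewriting (\ref{eq:indiff}), and
then multiplying over $i$, gives
\begin{equation}\label{eq:fmne}
1-p_{i,n}=\frac{\gamma_n}{a_i},\qquad
\gamma_n^{\,n-1}=a_1a_2\cdots a_n .
\end{equation}
Since $p_{i,n}\in(0,1)$, we also have
\begin{equation}\label{eq:exist}
0<\gamma_n<a_i\qquad(1\leq i\leq n).
\end{equation}
Conversely, if $\gamma_n$ and $p_{i,n}$ are defined by (\ref{eq:fmne})
and (\ref{eq:exist}) holds, then (\ref{eq:indiff}) holds and the
profile is the unique FMNE.

\subsection{Review: Homogeneous Case}
If every $a_i$ equals $a$, then $S_n$ is $Bin(n,1-a^{1/(n-1)})$ at the
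FMNE. It tends to $Po(\log(1/a))$ by Poisson's classical limit theorem
\cite{Feller}: if $nq_n\to\lambda\in[0,\infty)$, then
\begin{equation}\label{eq:poisson}
d_V\big(Bin(n,q_n),Po(\lambda)\big)\to0 .
\end{equation}
Indeed, for each fixed $k$, the mass
$\mu_n(k)=\binom{n}{k}q_n^k(1-q_n)^{n-k}$ tends to
$\mu(k)=e^{-\lambda}\lambda^k/k!$. The distance equals
$2\sum_k(\mu(k)-\mu_n(k))^+$, which tends to $0$ by dominated
convergence (Scheff\'e's argument). This is the only Poisson
approximation that we will need.

\subsection{Related Work}
The game, its equilibria and the homogeneous limit are due to
Inaltekin and Wicker \cite{IW06}; see also \cite{IW08,Thesis}. We have
not consulted the full texts of these three works, and our account
follows \cite{ICPW}.

The closest work is \cite{ICPW} itself, which contains the only
earlier proof of the theorem known to us. That proof starts from two
lemmas on the costs, whose proofs are deferred to \cite{IW06,Thesis}.
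For sufficiency it uses tightness, a Le Cam-type bound for unequal
Bernoulli variables, a subsequence analysis of the largest
transmission probability, and a Cauchy argument. For necessity it uses
an exponential moment bound, the Borel--Cantelli lemma, uniform
integrability and Skorohod's representation. Our proof uses none of
these steps and does not treat the two directions separately.

Several of our ingredients are familiar from other settings. Equations
of the form (\ref{eq:indiff}) govern Diekmann's asymmetric volunteer's
dilemma \cite{Diekmann}. Writing a Bernoulli variable as the maximum
of two independent ones is the two-round exposure of random graph
theory \cite{JLR}. A Poisson variable plus a convergent Bernoulli
series is a known type of limit for Bernoulli sums; see, e.g.,
\cite[Sec.~2.1]{BCV}. What we add is that the idle probability
increases with $n$, and that its limit splits the equilibrium into two
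such rounds.

\section{Limiting Behavior of $S_n$ in the Heterogeneous Case}
The splitting can be seen directly in the following example.

\textbf{Example:} Fix $\theta\in(0,1]$ and choose the costs so that
$a_i=\exp(-1+\theta2^{-i})$. Then (\ref{eq:fmne}) gives
\[
\gamma_n=e^{-1-s_n},\qquad
s_n=\frac{1-\theta+\theta2^{-n}}{n-1}>0 .
\]
Thus (\ref{eq:exist}) holds for every $n\geq2$, and at the FMNE
\[
1-p_{i,n}=e^{-\theta2^{-i}}\,e^{-s_n}.
\]
The first exponent depends only on $i$ and is summable. The second
depends only on $n$, and $ns_n\to1-\theta$.

Our one lemma says that the existence of the FMNE for all $n$ forces
this pattern.

\begin{lemma}\label{lem:split}
\emph{Suppose that $G(n,\mathbf{c})$ has an FMNE for every $n\geq2$.
Then $\gamma_n$ increases to a limit $\alpha\in(0,1)$. The numbers
\[
p_i=1-\frac{\alpha}{a_i},\qquad q_n=1-\frac{\gamma_n}{\alpha}
\]
lie in $[0,1)$ and satisfy
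\begin{equation}\label{eq:split}
1-p_{i,n}=(1-p_i)(1-q_n)\qquad(1\leq i\leq n).
\end{equation}
Furthermore, $\sum_{i=1}^\infty p_i<\infty$ and
\begin{equation}\label{eq:lambda}
nq_n\to\lambda_0:=\log\frac1\alpha-\sum_{i=1}^\infty
\log\frac{a_i}{\alpha}\in[0,\infty).
\end{equation}}
\end{lemma}

\emph{Proof:} By (\ref{eq:fmne}) and (\ref{eq:exist}),
\[
\gamma_{n+1}^{\,n}=\gamma_n^{\,n-1}a_{n+1}
>\gamma_n^{\,n-1}\gamma_{n+1},
\]
so $\gamma_{n+1}>\gamma_n$. Let $\alpha=\lim_n\gamma_n$. Letting
$n\to\infty$ in (\ref{eq:exist}) gives $\alpha\leq a_i$ for every $i$.
Hence $0<\gamma_n<\alpha\leq a_i<1$, so $p_i\in[0,1)$ and
$q_n\in(0,1)$. Identity (\ref{eq:split}) is the first equation in
(\ref{eq:fmne}). Taking logarithms in it and summing over $i\leq n$,
we get
\[
\sum_{i=1}^n\log\frac{1}{1-p_i}+n\log\frac{1}{1-q_n}
=\log\frac{1}{\gamma_n}.
\]
Every term on the left is nonnegative, and the right side tends to
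$\log(1/\alpha)$. So the series
$\sum_i\log\frac1{1-p_i}=\sum_i\log(a_i/\alpha)$ converges, and it
dominates $\sum_ip_i$. The remaining term $n\log\frac1{1-q_n}$ then
tends to $\lambda_0$, which is thus nonnegative. Since $q_n\to0$, we
have $q_n/\log\frac1{1-q_n}\to1$, and (\ref{eq:lambda}) follows. \eop

The numbers $p_i$ and $q_n$ are the biases of the two coins from the
introduction. Only finitely many first coins show heads, and the
number of second coins showing heads is binomial. Adding the two
counts gives $S_n$, up to an error whose mean we can compute exactly.
This yields the main result, whose last two assertions are
\cite[Theorem~2]{ICPW}.

\begin{theorem}\label{thm:main}
\emph{Suppose that $G(n,\mathbf{c})$ has an FMNE for every $n\geq2$,
and that this equilibrium is played. With $p_i$ and $\lambda_0$ as in
Lemma~\ref{lem:split}, the variable
$S=Po(\lambda_0)+\sum_{i=1}^\infty Bern(p_i)$ is almost surely finite,
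and
\begin{gather}
d_V(S_n,S)\to0,\label{eq:law}\\
\sum_{i=1}^np_{i,n}\to\lambda_0+\sum_{i=1}^\infty p_i\in(0,\infty).
\label{eq:mean}
\end{gather}
In particular, convergence of $S_n$ in distribution is equivalent to
convergence of $\sum_{i=1}^np_{i,n}$ to a limit in $(0,\infty)$, since
both hold. Also, for each $\epsilon>0$ there are $\lambda>0$ and
$K<\infty$ with
\begin{equation}\label{eq:approx}
\limsup_{n\to\infty}
d_V\Big(S_n,\,Po(\lambda)+\sum_{k=1}^KBern(p_k)\Big)\leq\epsilon .
\end{equation}}
\end{theorem}

\emph{Proof:} Fix $n$. Take independent Bernoulli variables
$B_1,B_2,\ldots$ and $Z_1,\ldots,Z_n$, with $\expect[B_i]=p_i$ and
$\expect[Z_i]=q_n$. The sum $B=\sum_{i=1}^\infty B_i$ has finite mean,
so $B$ and $S$ are almost surely finite.

The variables $\max(B_i,Z_i)=B_i+Z_i-B_iZ_i$, $i\leq n$, are
independent, and by (\ref{eq:split}) the $i$th is $Bern(p_{i,n})$. We
may therefore take $S_n$ to be their sum:
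\begin{equation}\label{eq:key}
S_n=B+\sum_{i=1}^nZ_i-R_n,
\end{equation}
where $R_n=\sum_{i\leq n}B_iZ_i+\sum_{i>n}B_i\geq0$. By
Lemma~\ref{lem:split},
\[
\expect[R_n]=q_n\sum_{i\leq n}p_i+\sum_{i>n}p_i\to0 .
\]
Taking expectations in (\ref{eq:key}) gives the limit in
(\ref{eq:mean}). It is positive because
$\expect[S_n]\geq\prob\{S_n\geq1\}=1-\gamma_n>1-\alpha$.

Next, $\sum_{i\leq n}Z_i$ is $Bin(n,q_n)$ and is independent of $B$.
Hence (\ref{eq:key}), (\ref{eq:coupling}) and (\ref{eq:poisson}) give
\[
d_V(S_n,S)\leq2\expect[R_n]
+d_V\big(Bin(n,q_n),Po(\lambda_0)\big)\to0,
\]
which is (\ref{eq:law}).

Finally, choose $K$ with $\sum_{i>K}p_i\leq\epsilon/4$, and put
$\lambda=\lambda_0+\epsilon/4>0$. Both $S$ and the approximating
variable in (\ref{eq:approx}) have
$Po(\lambda_0)+\sum_{k\leq K}Bern(p_k)$ as an independent summand. By
(\ref{eq:coupling}), their distance is therefore at most
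\[
d_V\Big(\sum_{i>K}B_i,\,Po(\epsilon/4)\Big)
\leq2\Big(\frac\epsilon4+\frac\epsilon4\Big)=\epsilon .
\]
Together with (\ref{eq:law}), this proves (\ref{eq:approx}). \eop

We close with three remarks, none of which is needed for the proof.

\emph{Remark 1:} The two lemmas used in \cite{ICPW} follow from
Lemma~\ref{lem:split}. Since $p_i\to0$ and $a_i\geq\alpha$, we have
$a_i\to\alpha=\inf_ja_j>0$. The geometric mean of $a_1,\ldots,a_n$ is
$\gamma_n^{(n-1)/n}$, which also tends to $\alpha$.

\emph{Remark 2:} In general one cannot take $\epsilon=0$ in
(\ref{eq:approx}), whatever parameters are chosen. In our example,
$\lambda_0=1-\theta$ and $p_i=1-e^{-\theta2^{-i}}$. The generating
function
\[
\expect[z^S]=e^{\lambda_0(z-1)}\prod_{i=1}^\infty\big(1+p_i(z-1)\big)
\]
is entire and vanishes at the infinitely many points $1-1/p_i$. That
of a Poisson variable plus $K$ Bernoulli variables has at most $K$
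zeros. When $\theta=1$, the limit has no Poisson part at all.

\emph{Remark 3:} It is noted in \cite{ICPW} that the necessity
argument there applies to arbitrary arrays of independent Bernoulli
variables. This extension also has a short proof. Let
$m_n=\expect[S_n]$, and suppose that $S_n$ converges in distribution
to a finite variable $S_\infty$. Then
\[
e^{-m_n/2}\geq\prod_{i=1}^n\Big(1-\frac{p_{i,n}}2\Big)
=\expect[2^{-S_n}]\to\expect[2^{-S_\infty}]>0,
\]
so $m_n$ is bounded. As in \cite{ICPW}, the bound
$\expect[S_n^2]\leq m_n+m_n^2$ now gives uniform integrability, and so
$m_n\to\expect[S_\infty]<\infty$. For an arbitrary array this limit
may be $0$.

\section{Conclusion}
We have reproved the limit theorem of \cite{ICPW} for selfish
transmitters whose costs are fixed and admit a fully-mixed equilibrium
at every network size. The idle probability increases with the number
of nodes, and its limit factors each back-off probability into a part
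that depends on the node and a part that depends on the network size.
The heterogeneous case thereby reduces to the binomial limit that
settles the homogeneous one. Under the same assumptions, the argument
shows that the number of packet arrivals always converges in
variational distance, and it identifies the limit.

\end{document}
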